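\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\init}{\theta_{\mathrm{init}}}
\newcommand{\ud}{\underline{\delta}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\title{FedOTS: Low-Rank Momentum Suffices for\\
Nonsmooth Nonconvex Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random-subspace methods such as FedSLoP replace the $d$-dimensional momentum
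buffer by a low-rank one. Their guarantees assume a smooth loss, for which SGD is
already rate-optimal without momentum. They therefore cannot show that the small
buffer does the work of the large one. We study Lipschitz nonconvex losses, where
the known dimension-free methods do rely on a dense buffer. We introduce FedOTS, a
federated algorithm that keeps its momentum in one-time sketches. It stores $s$
numbers of optimizer state and exchanges $\cO(r)$ numbers per round in each
direction. For $\epsilon^{-2}\lesssim s\le r\le d$ and arbitrarily heterogeneous
clients, it finds a $(\rho,\epsilon)$-Goldstein stationary point in
\[
\cO\Bigl(\frac dr\cdot\frac1{\rho\epsilon^3}
+\sqrt{\frac ds}\cdot\frac1{\rho\epsilon^6}\Bigr)
\]
rounds. The first term is the best known rate with unrestricted memory. Memory
enters only through a square root, so rank-$r$ momentum matches dense momentum once
$d/r\gtrsim\epsilon^{-6}$. The proof treats compression error as thermal noise and
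charges its effect on the loss to the entropy of the trajectory. We also show that
a perturbed, synchronized version of FedSLoP needs
$\cO((d/r)\rho^{-1}\epsilon^{-4})$ rounds at every rank.
\end{abstract}

\section{Introduction}

Federated learning (FL) trains a shared model on devices that are short of both
memory and bandwidth. Working in a random subspace addresses both shortages. In
FedSLoP, He, Huang, Geng and Yuan~\cite{fedslop} draw a shared rank-$r$ subspace of
$\R^d$ in every round and keep the gradients and the momentum inside it. For smooth
losses with bounded heterogeneity, their convergence rate depends on the dimension
only through $\ud=r/d$.

The purpose of such a design is to keep the benefit of momentum without paying for
its storage. A smooth analysis cannot confirm this, since it gives the same order
of convergence when the momentum is switched off. Smoothness also fails for ReLU
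networks, including the one trained in~\cite{fedslop}.

Momentum has a real role in the theory of nonsmooth losses. The standard model is a
$G$-Lipschitz objective. The standard goal is a $(\rho,\epsilon)$-stationary point,
at which some convex combination of gradients taken within distance $\rho$ has norm
at most $\epsilon$~\cite{goldstein,zhang20}. With a dense momentum vector,
$\cO(\rho^{-1}\epsilon^{-3})$ stochastic gradients suffice in any
dimension~\cite{o2nc}. Without a dense buffer, the known route is to smooth the
loss, which costs a factor $\sqrt d$ even if nothing is compressed. This raises the
question studied here: \emph{can low-rank momentum replace dense momentum on
nonsmooth losses?}

There are three obstacles. First, a point far from stationarity can minimize the
loss on almost every random subspace (Proposition~\ref{prop:stall}). Second, once a
sketch has been used to move the model, later gradients are correlated with it and
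the sketch is no longer unbiased. Third, compression error cannot be buffered and
has to enter the model. At the stepsize of the dense method, the resulting increase
in loss can exceed the guaranteed descent by a factor $G/\epsilon$.

FedOTS deals with these as follows. It splits the momentum into blocks, each of
which is written many times and read once. It pads every decoding error to a
prescribed variance, so that the error acts as Gaussian noise. In the query point
this noise smooths the loss, and in the model it acts as a constant temperature. We
do not bound the heating that it causes. We show that the same heating appears in
an entropy inequality for the whole trajectory, and the two occurrences cancel.

Table~\ref{tab:rates} compares the rates. The paper makes three contributions.

\begin{itemize}
\item \textbf{A trade-off between memory, bandwidth and rounds.}
The message size $r$ enters as $d/r$ and the state size $s$ only as $\sqrt{d/s}$
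(Corollary~\ref{cor:rate}). For fixed accuracy, state of order $1+r^2/d$ recovers
the rate of dense momentum. To our knowledge, no earlier guarantee for this problem
with a low-rank state depends on $d$ only through the compression ratios.

\item \textbf{A guarantee for subspace training at every rank.}
FedSLoP with perturbed queries, clipped momentum and synchronized steps stays
within a factor $G/\epsilon$ of the dense rate for all $r$
(Theorem~\ref{thm:subspace}). The noise needs only a bounded variance.

\item \textbf{An entropy analysis of momentum.}
Lemmas~\ref{lem:stein} and~\ref{lem:entropy} control a process whose drift lags
behind its noise. They use no smoothness of the loss, no mixing assumption and no
stationary distribution.
\end{itemize}

\begin{table}[h]
\centering
\caption{Rounds with $\cO(r)$-number messages, in units of
$\Delta_0/(\rho\epsilon)$ and up to absolute constants. Here $\kappa=G/\epsilon$,
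and $\Delta_0$ is the initial gap plus $G\rho$. The first two rows apply the cited
analyses to an unbiased rank-$r$ sketch of the gradient.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Method & Optimizer state & Rounds\\
\midrule
Dense momentum \cite{o2nc,ks24} & $d$ & $(d/r)\,\kappa^2$\\
Smoothing and SGD \cite{lin22} & $0$ & $\sqrt d\,(d/r)\,\kappa^3$\\
FedOTS (Corollary~\ref{cor:rate}) & $s$, with $\kappa^2\lesssim s\le r$
 & $(d/r)\,\kappa^2+\sqrt{d/s}\,\kappa^5$\\
Subspace variant (Theorem~\ref{thm:subspace}) & $r$ & $(d/r)\,\kappa^3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Low-rank optimizer states were popularized by GaLore~\cite{galore}, and
GoLore~\cite{golore} proved convergence with random projectors. Federated versions
include FedSLoP~\cite{fedslop} and drift-corrected methods~\cite{zhu26}. Yang et
al.~\cite{smrc} combine a low-rank momentum with a step outside its subspace and
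analyze a virtual iterate, and our method shares both features. These analyses
concern smooth losses. Applied to a smoothed Lipschitz function, they inherit a
smoothness constant of order $\sqrt d$, which efficient smoothing cannot
essentially avoid~\cite{ks22}. Hessian trace bounds can sharpen the analysis at
small rank~\cite{akiyama}, but on a smoothed Lipschitz function they also depend
on $d$.

For nonsmooth nonconvex problems, Zhang et al.~\cite{zhang20} gave the first
dimension-free rates. Cutkosky, Mehta and Orabona~\cite{o2nc} obtained the optimal
stochastic rate by online-to-nonconvex conversion, which also explains momentum
SGD~\cite{zc24} and schedule-free SGD~\cite{ahn}. From this line we take the idea
of querying a random point of each step. With function values only, Kornowski and
Shamir~\cite{ks24} improved the rate $d^{3/2}\rho^{-1}\epsilon^{-4}$
of~\cite{lin22} to $d\rho^{-1}\epsilon^{-3}$. With $r$ parallel queries they need
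$(d/r)\rho^{-1}\epsilon^{-3}$ rounds, using a dense momentum. A joint lower bound
of the form $d\rho^{-1}\epsilon^{-3}$ is known in a restricted query
model~\cite{joint}. We use the dense rate as a benchmark and prove no matching
lower bound.

Several of our tools come from other areas. Regenerating perturbations from seeds
follows MeZO~\cite{mezo}. Discarding a sketch once it has been read is the sketch
switching of adversarially robust streaming~\cite{robust}. Hegazy et
al.~\cite{hegazy} shape compression error into Gaussian noise and note its uses for
smoothing and Langevin dynamics. Entropy dissipation gives stationarity guarantees
for Langevin sampling with smooth potentials~\cite{bala}. Comparing a path with its
time reversal is the idea behind fluctuation theorems~\cite{crooks}. Bounding an
adaptive bias by a relative entropy follows Russo and Zou~\cite{russo}.

\section{Method}

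We first state the problem, then give the two algorithms, and then count their
resources.

\subsection{Nonsmooth Federated Optimization with Random Sketches}

Starting from $\init\in\R^d$, the $N$ clients minimize
$f=\frac1N\sum_{i=1}^NF_i$. With $\partial f$ the Clarke subdifferential, define
\[
\partial_\rho f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\rho}\partial f(y),
\qquad
\|\nabla f(x)\|_\rho=\min\{\|w\|:w\in\partial_\rho f(x)\}.
\]
The goal is a random point $\theta$ with $\E\|\nabla f(\theta)\|_\rho\le\epsilon$.
Client $i$ can compute a stochastic gradient $g_i(y;\xi_i)$. We write $g(y;\xi)$
for the average over the clients.

A sketch of $b\in\R^d$ is $a=A^\top b$, where $A\in\R^{d\times k}$ has independent
$\cN(0,1)$ entries. We decode it at noise level $\varsigma>0$ by
\begin{equation}\label{eq:dec}
\Dec(A,a,\varsigma)=A\hat a+\sqrt{\varsigma^2-\|\hat a\|^2}\;\zeta,
\qquad
\hat a=\frac ak\,\mathbf 1\Bigl\{\Bigl\|\frac ak\Bigr\|^2\le\frac{\varsigma^2}2\Bigr\},
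\end{equation}
where $\zeta\sim\cN(0,I_d)$ is fresh. Lemma~\ref{lem:decoder} shows that the output
is close in law to $\cN(b,\varsigma^2I)$ when $\|b\|\ll\varsigma\sqrt k$.

\subsection{FedOTS and a Subspace Variant}

Fix a momentum window $\tau$ and a block size $k$, and put $s=k\tau$. The momentum
weights and their tails are
\[
p_j=\frac{2(\tau+1-j)}{\tau(\tau+1)},\qquad
\ell_j=\sum_{i=j}^\tau p_i,\qquad 1\le j\le\tau .
\]
Thus $\ell_1=1$ and $\sum_jp_j^2\le p_1\le2/\tau$. For every round $t$, shared
randomness supplies independent Gaussian matrices $A_t\in\R^{d\times r}$ and
$S_t\in\R^{d\times k}$, scalars $u_t\sim\mathrm{Unif}[0,1]$ and
$\sigma_t^2\sim\mathrm{Unif}[\sigma^2,2\sigma^2]$, and the decoder noises.

\begin{algorithm}[h]
\caption{FedOTS (federated momentum in one-time sketches)}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $T,r,k,\tau$, stepsize $\eta$, smoothing level $\sigma$.
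 Set $\nu=2\eta G/\sqrt r$.
\State Draw a common $\theta^0\sim\cN(\init,\sigma^2I)$. Open registers
 $v_0=\dots=v_{\tau-1}=0\in\R^k$.
\For{$t=0,\dots,T-1$}
\State Client $i$ computes $g_{i,t}=g_i(y_t;\xi_{i,t})$ at
 $y_t=\theta^t+\Dec(S_t,v_t,\sigma_t)$.
\State Discard $v_t$ and open $v_{t+\tau}=0$.
\State Client $i$ uploads $A_t^\top g_{i,t}$ and $S_{t+j}^\top g_{i,t}$ for
 $j=1,\dots,\tau$.
\State The server broadcasts the averages, which are sketches of
 $g_t=\frac1N\sum_ig_{i,t}$.
\State $v_{t+j}\gets v_{t+j}+\eta(\ell_j-u_{t+j}p_j)\,S_{t+j}^\top g_t$ for
 $j=1,\dots,\tau$.
\State $\theta^{t+1}\gets\theta^t+\Dec(A_t,-\eta A_t^\top g_t,\nu)$.
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:main} the model follows noisy compressed SGD. The register
$v_t$ undoes part of the recent steps at query time, so the query points move as
they would under momentum.

Algorithm~\ref{alg:sub} stays closer to FedSLoP. It uses one Haar subspace per
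epoch, moves only inside that subspace, and resets its momentum between epochs.
Here $\mathrm{clip}_D$ is the projection onto the ball of radius $D$.

\begin{algorithm}[h]
\caption{Subspace variant}\label{alg:sub}
\begin{algorithmic}[1]
\State \textbf{Input:} $T,r,\tau,\eta,\sigma,D$. Set $\theta^0=\init$.
\For{epochs $t=0,\dots,T-1$}
\State Draw a Haar matrix $P\in\R^{d\times r}$ with $P^\top P=I_r$. Set
 $\theta_0=\theta^t$ and $v_0=0\in\R^r$.
\For{rounds $j=0,\dots,\tau-1$}
\State Set $y_j=\theta_j-u_jPv_j+\sigma\zeta_j$, with fresh shared
 $u_j\sim\mathrm{Unif}[0,1]$ and $\zeta_j\sim\cN(0,I_d)$.
\State Obtain $a_j=P^\top g(y_j;\xi_j)$ by averaging the clients' messages.
\State $\theta_{j+1}\gets\theta_j-Pv_j$ and
 $v_{j+1}\gets\mathrm{clip}_D(v_j+\eta a_j)$.
\EndFor
\State $\theta^{t+1}\gets\theta_\tau$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Memory and Communication Considerations}

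\paragraph{Optimizer-state memory.}
Besides the model and the seeds, a client carries $s$ numbers between rounds in
Algorithm~\ref{alg:main} and $r$ numbers in Algorithm~\ref{alg:sub}. These are
sketch coordinates, and nothing is encoded in the digits of the model. The random
matrices are regenerated column by column. A query offset is added to the model in
place and subtracted afterwards. As in FedSLoP, the gradient is transient and
projection takes $\cO(dr)$ operations.

\paragraph{Communication cost.}
A round costs $r+s$ numbers per client in each direction in
Algorithm~\ref{alg:main}, and $r$ in Algorithm~\ref{alg:sub}. The server only
averages. A server could instead keep a dense momentum and run the method
of~\cite{o2nc}, but it would then broadcast dense updates.

\paragraph{Compatibility with FL workflows.}
Both algorithms synchronize after every step, so local work goes into minibatches.
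The analysis of Algorithm~\ref{alg:main} uses only that $g_t$ is unbiased and
bounded. It therefore also applies when a uniformly sampled cohort computes the
gradients and all clients receive the broadcast.

\section{Theory}

We begin with the assumptions and the decoder. We then prove a descent inequality
and an entropy inequality, and add them to obtain the main theorem.

\subsection{Assumptions and Random Sketch Model}

\begin{assumption}[Lipschitz continuity]\label{ass:lip}
Every $F_i$ is $G$-Lipschitz, and $f\ge f_*>-\infty$.
\end{assumption}

\begin{assumption}[Stochastic gradients]\label{ass:grad}
The maps $g_i$ are measurable, and $\E g_i(y;\xi_i)=\nabla F_i(y)$ for almost every
$y$. The samples are independent across clients and rounds, and independent of the
shared randomness. Moreover, either \textup{(a)} $\|g_i\|\le G$, or \textup{(b)}
$\E\|g_i(y;\xi_i)-\nabla F_i(y)\|^2\le\sigma_L^2$ for almost every $y$.
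\end{assumption}

Put $\Delta_0=f(\init)-f_*+G\rho$. All query points have densities, so null sets
play no role, and we set $\nabla f=0$ where it is undefined. The letter $C$ and the
symbol $\cO(\cdot)$ stand for absolute constants. For a random vector,
$\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. For two laws, $\|Q-Q'\|_1$ is the $L^1$ distance
between their densities.

We use three standard facts~\cite{blm}. A standard Gaussian $\zeta\in\R^d$
satisfies $\Pr(\|\zeta\|>2\sqrt d)\le e^{-d/2}$. The Donsker--Varadhan inequality
states that
\begin{equation}\label{eq:dv}
\E_Q\phi\le\KL(Q\|Q')+\log\E_{Q'}e^{\phi}.
\end{equation}
Consequently, if $\log\E_{Q'}e^{a\phi}\le a^2w^2/2$ for all real $a$, then
\begin{equation}\label{eq:transport}
|\E_Q\phi|\le w\sqrt{2\KL(Q\|Q')}.
\end{equation}

\begin{lemma}[Gaussian decoding]\label{lem:decoder}
Fix $b\in\R^d$ with $\lambda:=\|b\|^2/(k\varsigma^2)\le1/4$. Let
$A\in\R^{d\times k}$ be Gaussian, and let $Q$ be the law of
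$X=\Dec(A,A^\top b,\varsigma)$. Then
\begin{enumerate}
\item[(1)] $X=b+\varsigma Z+E$, where $Z\sim\cN(0,I_d)$,
 $\E\|E\|^2\le3\|b\|^2/k$ and $\|\E E\|\le4\|b\|/k$;
\item[(2)] $\KL(Q\,\|\,\cN(z,\varsigma^2I))\le\|b-z\|^2/\varsigma^2+3\lambda$ for
 every $z\in\R^d$;
\item[(3)] $\|Q-\cN(b,\varsigma^2I)\|_1\le C\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $b=0$ is immediate. Otherwise put $n=b/\|b\|$.

\textbf{Step 1: The conditional law.}
Let $U=\|A^\top n\|^2/k$, which has mean $1$ and variance $2/k$. Let
$\tilde U=U\mathbf 1\{\lambda U\le1/2\}$, so that
$\|\hat a\|^2=\varsigma^2\lambda\tilde U$. The component of $A\hat a$ along $n$ is
$\tilde Ub$, and $(I-nn^\top)A$ is independent of $A^\top n$. Hence, given $U$,
\begin{equation}\label{eq:cond}
X\sim\cN\bigl(\tilde Ub,\ \varsigma^2(I-\lambda\tilde Unn^\top)\bigr).
\end{equation}
If $\lambda U>1/2$, then $U>2$ and $U\le2\lambda U^2\le8\lambda(U-1)^2$. It follows
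that
\begin{equation}\label{eq:U}
\E(\tilde U-1)^2\le2/k,\qquad 0\le1-\E\tilde U\le16\lambda/k .
\end{equation}

\textbf{Step 2: Moments and relative entropy.}
Whitening~\eqref{eq:cond} gives a standard Gaussian $Z$, independent of $U$, with
\[
E=(\tilde U-1)b-\varsigma\bigl(1-(1-\lambda\tilde U)^{1/2}\bigr)\inner Zn\,n .
\]
Item (1) follows from~\eqref{eq:U} and $(1-\sqrt{1-x})^2\le x$. With
$x=\lambda\tilde U\le1/2$, the divergence of~\eqref{eq:cond} from
$\cN(z,\varsigma^2I)$ equals
\[
\frac{\|\tilde Ub-z\|^2}{2\varsigma^2}+\frac{-x-\log(1-x)}2
\le\frac{\|b-z\|^2}{\varsigma^2}+k\lambda(\tilde U-1)^2+x .
\]
Convexity of $\KL$ gives item (2).

\textbf{Step 3: Total variation.}
The two laws in item (3) differ only in the independent coordinate along $n$. Let
$\varphi_w$ be the density of $\cN(0,w)$, and let
$\mu=(\tilde U-1)\sqrt{k\lambda}$. The density of $\inner{X-b}n/\varsigma$ is
$\E\varphi_{1-x}(\cdot-\mu)$. Taylor's formula gives
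\[
\|\varphi_{1-x}-\varphi_1\|_1\le Cx,\qquad
\|\varphi_1(\cdot-\mu)-\varphi_1+\mu\varphi_1'\|_1\le C\mu^2 .
\]
By~\eqref{eq:U}, we have $\E x\le\lambda$, $\E\mu^2\le2\lambda$ and
$|\E\mu|\le8\lambda$. This proves item (3).
\end{proof}

The smoothing variance is random in order to make the Laplacian of the smoothed
loss regular. Let $f_\varsigma(x)=\E f(x+\varsigma\zeta)$ and
$\bar f=\E f_{\sigma_t}$.

\begin{lemma}[Smoothing with a random variance]\label{lem:smooth}
Under Assumption~\ref{ass:lip},
\begin{equation}\label{eq:ibp}
\nabla f_\varsigma(x)=\E\nabla f(x+\varsigma\zeta),\qquad
\nabla^2f_\varsigma(x)=\varsigma^{-1}\E[\nabla f(x+\varsigma\zeta)\zeta^\top].
\end{equation}
The map $\nabla\bar f$ is $G/\sigma$-Lipschitz. The function $\tr\nabla^2\bar f$ is
bounded in absolute value by $G\sqrt d/\sigma$ and is $4G/\sigma^2$-Lipschitz.
\end{lemma}

\begin{proof}
Differentiating the convolution gives~\eqref{eq:ibp}, which implies the first two
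bounds. Integrating the heat equation
$\partial f_\varsigma/\partial(\varsigma^2)=\frac12\tr\nabla^2f_\varsigma$ gives
$\tr\nabla^2\bar f=2\sigma^{-2}(f_{\sqrt2\sigma}-f_\sigma)$. Both functions on the
right are $G$-Lipschitz.
\end{proof}

\subsection{Drift, One-Round Descent and Entropy}

In this subsection we analyze Algorithm~\ref{alg:main} under
Assumptions~\ref{ass:lip} and~\ref{ass:grad}(a), with
\begin{equation}\label{eq:params}
\tau\ge4,\quad k\ge1,\quad s=k\tau\le r\le d,\quad
\sigma=\frac{\rho}{16\sqrt d},\quad
0<\eta\le\frac{\rho}{16G}
\min\Bigl\{\frac r{d\sqrt\tau},\ \frac1{\tau^2}\sqrt{\frac sd}\Bigr\}.
\end{equation}
Define the relative accuracy $\alpha=\tau^{-1/2}$, the radius $R=\eta\tau G$ and
the temperature $\gamma=\nu^2/(2\eta)=2\eta G^2/r$. Then~\eqref{eq:params} gives
\begin{equation}\label{eq:scales}
\frac{\gamma\sqrt d}{\sigma}\le2\alpha G,\qquad
R\le\alpha\sigma\sqrt k\le\alpha^2\sigma\sqrt r,\qquad
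\nu\le2\alpha^4\sigma .
\end{equation}
The \emph{heating rate} is $\Lambda=\gamma\tr\nabla^2\bar f$. By
Lemma~\ref{lem:smooth},
\begin{equation}\label{eq:Lambda}
|\Lambda(x)|\le2\alpha G^2,\qquad
|\Lambda(x)-\Lambda(x')|\le8\alpha G^2\,\frac{\|x-x'\|}{\sigma\sqrt d}.
\end{equation}
We can afford errors of order $\alpha^2G^2$ per round. Thus $\Lambda$ is too large
to be treated as an error.

Let $\cF_t$ be generated by $\theta^0$ and all randomness with round index less
than $t$. Sequences are zero at negative indices. When the register $v_t$ is read,
it equals $S_t^\top b_t$, where
\[
b_t=\eta\sum_{j=1}^\tau(\ell_j-u_tp_j)g_{t-j},\qquad\|b_t\|\le R .
\]
Unread registers do not affect the model or the queries. Hence $\theta^t$ and
$g_0,\dots,g_{t-1}$ are $\cF_t$-measurable, and $S_t$ is independent of
$(\cF_t,u_t,\sigma_t)$. Let $Q_t$ be the law of $y_t$ given $(\cF_t,u_t,\sigma_t)$,
and let $c_t=\theta^t+b_t$. After translation by $\theta^t$,
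Lemma~\ref{lem:decoder} applies to $Q_t$ with center $c_t$ and
$\lambda\le\alpha^2$.

Lemma~\ref{lem:decoder}(1) also applies to the model update, with $r$ in place of
$k$. It gives
\[
\theta^{t+1}=\theta^t-\eta(g_t+\varepsilon_t)+\nu Z_t,\qquad
\E\|\varepsilon_t\|^2\le\frac{3G^2}r,\qquad
\|\E[\varepsilon_t\mid\cF_t]\|\le\frac{4G}r .
\]
Here $Z_t$ and $\varepsilon_t$ are $\cF_{t+1}$-measurable. The vector $Z_t$ is
standard Gaussian conditionally on $\cF_t$, $y_t$ and all the $\xi_l,\sigma_l$.
For the analysis only, define
\[
m_t=\sum_{j=1}^\tau p_j(g_{t-j}+\varepsilon_{t-j}),\qquad
x_t=\theta^t+\eta\sum_{j=1}^\tau\ell_j(g_{t-j}+\varepsilon_{t-j}).
\]
Both are $\cF_t$-measurable. Let $K$ be the $T\times T$ matrix with
$K_{tl}=p_{t-l}$ for $1\le t-l\le\tau$ and zeros elsewhere. It acts on sequences of
vectors, so that $(Kg)_t=\sum_jp_jg_{t-j}$.

\begin{lemma}[Drift bounds]\label{lem:drift}
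We have $x_0=\theta^0$ and
\begin{equation}\label{eq:virtual}
x_{t+1}=x_t-\eta m_t+\nu Z_t .
\end{equation}
Moreover $\|m_t\|_{L^2}\le2G$, $\|x_t-\theta^t\|_{L^2}\le2R$,
$\|x_t-c_t\|_{L^2}\le3R$, and
\[
\|m_t-(Kg)_t\|_{L^2}\le7\alpha^2G,\qquad
\|x_t-u_t\eta m_t-c_t\|_{L^2}\le2\alpha^2\sigma .
\]
\end{lemma}

\begin{proof}
The recursion follows from $\ell_1=1$ and $\ell_j-\ell_{j+1}=p_j$, where
$\ell_{\tau+1}=0$. The next three bounds follow from
$\|g_l+\varepsilon_l\|_{L^2}\le2G$ and $\|b_t\|\le R$. Splitting $\varepsilon_l$
into its conditional mean and a martingale difference gives
\[
\|(K\varepsilon)_t\|_{L^2}\le\frac{4G}r+G\sqrt{\frac6{\tau r}}\le7\alpha^2G,
\]
because $r\ge\tau$. Finally,
$x_t-u_t\eta m_t-c_t=\eta\sum_j(\ell_j-u_tp_j)\varepsilon_{t-j}$. Its $L^2$ norm is
at most $R\sqrt{3/r}\le2\alpha^2\sigma$.
\end{proof}

\begin{lemma}[One-round descent]\label{lem:descent}
For every $t<T$,
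\[
\frac{\E\bar f(x_{t+1})-\E\bar f(x_t)}\eta
\le-\E\inner{g_t}{(Kg)_t}+\E\Lambda(c_t)+C\alpha^2G^2 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: The drift.}
Since $u_t$ is uniform and independent of $\cF_t$,
\[
\E\bar f(x_t-\eta m_t)-\E\bar f(x_t)
=-\eta\,\E\inner{\nabla\bar f(x_t-u_t\eta m_t)}{m_t}.
\]
By Lemmas~\ref{lem:smooth} and~\ref{lem:drift}, this gradient is within
$2\alpha^2G$ of $\nabla\bar f(c_t)$ in $L^2$. By Lemma~\ref{lem:decoder}(3)
and~\eqref{eq:ibp}, $\nabla\bar f(c_t)$ is within $C\alpha^2G$ of
$\E[g_t\mid\cF_t,u_t]$. The right-hand side is therefore
$-\eta\E\inner{g_t}{m_t}+\cO(\eta\alpha^2G^2)$. Replacing $m_t$ by $(Kg)_t$ costs
at most $7\eta\alpha^2G^2$.

\textbf{Step 2: The noise.}
By the heat equation,
\[
\E\bar f(x_{t+1})-\E\bar f(x_t-\eta m_t)
=\eta\int_0^1\E\Lambda\bigl(x_t-\eta m_t+\sqrt w\,\nu Z_t\bigr)\,dw .
\]
The argument of $\Lambda$ is within $5R+\nu\sqrt d\le C\alpha^2\sigma\sqrt d$ of
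$c_t$ in $L^2$. Now apply~\eqref{eq:Lambda}.
\end{proof}

We next express the heating rate as a correlation between the gradient and the
recent noise. Ordinary integration by parts is not enough, because the drift
depends on that noise through nonsmooth gradients. Let
$\omega_t=\sum_{j\le\min\{t,\tau\}}p_j$, so that $\omega_t=1$ for $t\ge\tau$.

\begin{lemma}[Integration by parts under adaptive drift]\label{lem:stein}
For every $t<T$,
\[
\Bigl|\frac\nu{2\eta}\E\inner{g_t}{(KZ)_t}-\omega_t\,\E\Lambda(c_t)\Bigr|
\le C\alpha^2G^2 .
\]
\end{lemma}

\begin{proof}
Since $\xi_t$ is fresh, we may replace $g_t$ by $\nabla f(y_t)$. Let
$t_0=\max\{t-\tau,0\}$ and
\[
z=x_{t_0}+\nu\sum_{l=t_0}^{t-1}Z_l,\qquad
W=(KZ)_t-\frac{\omega_t\nu}{\sigma_t^2}(y_t-z).
\]
Lemma~\ref{lem:drift} gives $\|c_t-z\|_{L^2}\le5R$.

\textbf{Step 1: A reference law without drift.}
Condition on $(\cF_{t_0},\sigma_t)$. Define a reference law for
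$(Z_{t_0},\dots,Z_{t-1},y_t)$ by keeping the $Z_l$ independent standard Gaussians
and drawing $y_t$ from $\cN(z,\sigma_t^2I)$. Under this law $y_t$ and $W$ are
jointly Gaussian, with cross-covariance $\omega_t\nu I-\omega_t\nu I=0$. They are
therefore independent. Moreover, $W$ is centered, with covariance at most
$(2/\tau+\nu^2/\sigma^2)I\preceq3\alpha^2I$. Thus $\inner{\nabla f(y_t)}W$
satisfies the hypothesis of~\eqref{eq:transport} with $w=\sqrt3\,\alpha G$.

\textbf{Step 2: Change of measure.}
The true law has the same marginal for the $Z_l$. By the chain rule, convexity of
$\KL$ and Lemma~\ref{lem:decoder}(2), its expected divergence from the reference
law is at most
\[
\E\,\KL\bigl(Q_t\,\|\,\cN(z,\sigma_t^2I)\bigr)
\le25R^2/\sigma^2+3\alpha^2\le28\alpha^2k .
\]
By~\eqref{eq:transport} and Jensen's inequality,
$|\E\inner{\nabla f(y_t)}W|\le C\alpha^2G\sqrt k$. Multiplying by
$\nu/(2\eta)=G/\sqrt r$ yields
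\begin{equation}\label{eq:stein}
\frac\nu{2\eta}\E\inner{g_t}{(KZ)_t}
=\omega_t\gamma\,\E\frac{\inner{\nabla f(y_t)}{y_t-z}}{\sigma_t^2}
+\cO(\alpha^2G^2).
\end{equation}

\textbf{Step 3: Identifying the Laplacian.}
Replacing $z$ by $c_t$ in~\eqref{eq:stein} costs at most
$5\gamma GR/\sigma^2\le10\alpha^3G^2$. Let $\phi(y)=\inner{\nabla f(y)}{y-c_t}$ and
$Q'=\cN(c_t,\sigma_t^2I)$. By Cauchy--Schwarz and Lemma~\ref{lem:decoder},
\[
|\E_{Q_t}\phi-\E_{Q'}\phi|
\le\bigl(\E_{Q_t}\phi^2+\E_{Q'}\phi^2\bigr)^{1/2}\|Q_t-Q'\|_1^{1/2}
\le C\alpha G\sigma\sqrt d .
\]
After multiplication by $\gamma/\sigma_t^2$, this is at most $C\alpha^2G^2$.
Finally, $\E_{Q'}\phi/\sigma_t^2=\tr\nabla^2f_{\sigma_t}(c_t)$ by~\eqref{eq:ibp},
and $\sigma_t$ is independent of $c_t$.
\end{proof}

The last lemma limits how strongly any function of the future can correlate with
the present noise.

\begin{lemma}[Entropy inequality]\label{lem:entropy}
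For $t<T$, let $q_t\in\R^d$ be a bounded measurable function of
$(x_{t+1},g_{t+1},\dots,g_{T-1})$. Then
\[
\sum_{t<T}\E\Bigl[\frac\nu{2\eta}\inner{Z_t}{q_t}-\frac14\|m_t+q_t\|^2\Bigr]
\le\frac{2G\sigma\sqrt d}\eta+C\alpha^2G^2T .
\]
\end{lemma}

\begin{proof}
Let $h$ denote differential entropy. Let $H$ be the entropy of
$(x_0,y_0,x_1,\dots,y_{T-1},x_T)$ conditional on all the $\xi_t$ and $\sigma_t$.
Under this conditioning, $g_t$ is a function of $y_t$. We expand $H$ in both
directions of time. The two bounds also show that $H$ is finite.

\textbf{Step 1: Forward expansion.}
Conditioning reduces entropy. Condition $y_t$ further on $(\cF_t,u_t)$, and
condition $x_{t+1}$ further on $\cF_t$. By the chain rule and~\eqref{eq:virtual},
\[
H\ge h(x_0)+\sum_{t<T}\Bigl[\E\,h(Q_t)+\frac d2\log(2\pi e\nu^2)\Bigr].
\]

\textbf{Step 2: Backward expansion.}
Use the order $x_T,x_{T-1},y_{T-1},\dots,x_0,y_0$. A conditional entropy is at most
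the cross-entropy against any conditional density. We use
$\cN(x_{t+1}-\eta q_t,\nu^2I)$ for $x_t$, and $\cN(x_t,\sigma_t^2I)$ for $y_t$.
Since $x_t-x_{t+1}+\eta q_t=\eta(m_t+q_t)-\nu Z_t$,
\[
H\le h(x_T)+\sum_{t<T}\Bigl[\frac d2\log(2\pi\nu^2)
+\frac{\E\|\eta(m_t+q_t)-\nu Z_t\|^2}{2\nu^2}+\E\,h(Q_t)+J_t\Bigr].
\]
Here $J_t=\E\,\KL(Q_t\|\cN(x_t,\sigma_t^2I))$, and
$J_t\le9R^2/\sigma^2+3\alpha^2\le12\alpha^2k$ by Lemmas~\ref{lem:decoder}(2)
and~\ref{lem:drift}.

Compare the two expansions, using $\E\|Z_t\|^2=d$ and $\E\inner{Z_t}{m_t}=0$. Then
multiply by $\nu^2/(2\eta^2)=\gamma/\eta=2G^2/r$. The sum in the statement is at
most
\[
\frac\gamma\eta\bigl(h(x_T)-h(x_0)\bigr)+24\alpha^2G^2T .
\]

\textbf{Step 3: The endpoints.}
Let $B=\|x_T-\init\|_{L^2}/(\sigma\sqrt d)$ and $X=\eta TG/(\sigma\sqrt d)$.
Gaussians maximize entropy for a given second moment, so $h(x_T)-h(x_0)\le d\log B$.
By~\eqref{eq:scales}, $T\nu^2/\sigma^2\le4\alpha X\le2X$. Hence~\eqref{eq:virtual}
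gives
\[
B\le1+\sqrt{2X}+2X\le2+3X .
\]
Now use $\log B\le\alpha B+\log(1/\alpha)$, together with
$\gamma d\le2\alpha G\sigma\sqrt d$ and $\alpha\le1/2$:
\[
\frac{\gamma d}\eta\log B
\le\frac{2\alpha G\sigma\sqrt d}\eta\Bigl(2\alpha+\log\frac1\alpha+3\alpha X\Bigr)
\le\frac{2G\sigma\sqrt d}\eta+6\alpha^2G^2T .\qedhere
\]
\end{proof}

\subsection{Main Convergence Theorem}

\begin{theorem}[Convergence of FedOTS]\label{thm:main}
Suppose that Assumptions~\ref{ass:lip} and~\ref{ass:grad}\textup{(a)} hold and that
the parameters satisfy~\eqref{eq:params}. There is an absolute constant $C_0\ge1$
such that, for every $T\ge1$, Algorithm~\ref{alg:main} satisfies
\[
\frac1T\sum_{t<T}\E\|\nabla f(\theta^t)\|_\rho
\le\frac{\sqrt\tau\,\Delta_0}{\eta GT}+\frac{C_0G}{\sqrt\tau}.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: The momentum filter.}
Let $M=(K+K^\top)/2$. The entries of $M+I/\tau$ are
$(\tau+1-|t-l|)_+/(\tau(\tau+1))$. This is a positive multiple of the Gram matrix
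of the indicators of the sets $\{t,\dots,t+\tau\}$, so it is positive semidefinite.
Also, $M$ has nonnegative entries and row sums at most $1$. Its eigenvalues
therefore lie in $[-1/\tau,1]$, and $M^2-M\preceq(2/\tau)I$. Thus, on every sample
path,
\begin{equation}\label{eq:filter}
\sum_{t<T}\|(Mg)_t\|^2-\sum_{t<T}\inner{g_t}{(Kg)_t}\le2\alpha^2G^2T .
\end{equation}

\textbf{Step 2: Choosing the backward drift.}
Let $\psi(y)$ be the unit vector along the minimum-norm element of
$\partial_{\rho/2}f(y)$, or zero if that element is zero. This map is Borel, since
$\partial_{\rho/2}f$ is upper semicontinuous with compact convex values. It
satisfies
\begin{equation}\label{eq:sep}
\inner w{\psi(y)}\ge\|\nabla f(y)\|_{\rho/2}
\qquad\text{for all }w\in\partial_{\rho/2}f(y).
\end{equation}
The field $\bar\psi(x)=\E\psi(x+\sigma\zeta)$ is smooth, with $\|\bar\psi\|\le1$
and $|\operatorname{div}\bar\psi|\le\sqrt d/\sigma$. We apply
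Lemma~\ref{lem:entropy} with
\[
q_t=(K^\top g)_t-2\alpha G\,\bar\psi(x_{t+1}).
\]
Gaussian integration by parts in $Z_t$ gives
\[
\frac\nu{2\eta}\bigl|\E\inner{Z_t}{\bar\psi(x_{t+1})}\bigr|
=\gamma\,|\E\operatorname{div}\bar\psi(x_{t+1})|\le2\alpha G .
\]
Also $\sum_t\inner{Z_t}{(K^\top g)_t}=\sum_t\inner{g_t}{(KZ)_t}$. By
Lemma~\ref{lem:stein}, and by~\eqref{eq:Lambda} for the first $\tau$ rounds,
\[
\sum_{t<T}\frac\nu{2\eta}\E\inner{Z_t}{q_t}
\ge\sum_{t<T}\E\Lambda(c_t)-2\tau\alpha G^2-C\alpha^2G^2T .
\]
Put $\Gamma_t=\E\inner{(Mg)_t}{\bar\psi(x_{t+1})}$. By Lemma~\ref{lem:drift}, the
vector $(m_t+q_t)/2$ is within $4\alpha^2G$ of $(Mg)_t-\alpha G\bar\psi(x_{t+1})$
in $L^2$. Hence
\[
\tfrac14\E\|m_t+q_t\|^2\le\E\|(Mg)_t\|^2-2\alpha G\,\Gamma_t+C\alpha^2G^2 .
\]
Lemma~\ref{lem:entropy} now yields
\begin{equation}\label{eq:A}
\sum_{t<T}\Bigl(\E\Lambda(c_t)-\E\|(Mg)_t\|^2+2\alpha G\,\Gamma_t\Bigr)
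\le\frac{2G\sigma\sqrt d}\eta+2\tau\alpha G^2+C\alpha^2G^2T .
\end{equation}

\textbf{Step 3: Cancelling the heating.}
We have $\bar f\ge f_*$ and $\E\bar f(x_0)\le f(\init)+G\sigma\sqrt{3d}$. Summing
Lemma~\ref{lem:descent} gives
\begin{equation}\label{eq:B}
\sum_{t<T}\Bigl(\E\inner{g_t}{(Kg)_t}-\E\Lambda(c_t)\Bigr)
\le\frac{f(\init)-f_*+G\sigma\sqrt{3d}}\eta+C\alpha^2G^2T .
\end{equation}
Add~\eqref{eq:A}, \eqref{eq:B} and the expectation of~\eqref{eq:filter}. The
heating terms and the quadratic terms cancel. Dividing by $2\alpha G$ leaves
\begin{equation}\label{eq:Gamma}
\sum_{t<T}\Gamma_t\le\frac{\Delta_0}{2\alpha\eta G}+\tau G+C\alpha GT .
\end{equation}

\textbf{Step 4: Passing to stationarity.}
Let $\tau\le t<T-\tau$. Row $t$ of $M$ is then a probability vector supported on
$|l-t|\le\tau$, with entries at most $1/\tau$. The vectors $g_l-\nabla f(y_l)$ are
martingale differences, so their average with these weights has $L^2$ norm at most
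$\alpha G$. Let $y'=x_{t+1}+\sigma\zeta'$, with $\zeta'$ a fresh standard Gaussian.
Then
\[
\Gamma_t\ge\sum_lM_{tl}\,\E\inner{\nabla f(y_l)}{\psi(y')}-\alpha G .
\]
For $|l-t|\le\tau$ we have $\|\theta^l-\theta^t\|_{L^2}\le2R+\nu\sqrt{\tau d}$. By
Lemmas~\ref{lem:decoder}(1) and~\ref{lem:drift} and by~\eqref{eq:scales}, each of
$y_l-\theta^t$ and $y'-\theta^t$ is therefore a sum of two terms. One is a standard
Gaussian times a factor at most $\sqrt2\sigma$. The other has $L^2$ norm at most
$C\alpha\sigma\sqrt d$. So both $y_l$ and $y'$ lie within $4\sigma\sqrt d=\rho/4$
of $\theta^t$, except with probability $2e^{-d/2}+C\alpha^2$. This probability is
$\cO(\alpha^2)$ because $d\ge\tau$.

On the good event,
$\nabla f(y_l)\in\partial_{\rho/2}f(y')\subseteq\partial_\rho f(\theta^t)$ almost
surely. By~\eqref{eq:sep}, the inner product is then at least
$\|\nabla f(\theta^t)\|_\rho$. Consequently
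\[
\E\|\nabla f(\theta^t)\|_\rho\le\Gamma_t+C\alpha G .
\]
At most $2\tau$ indices remain, and for them
$\E\|\nabla f(\theta^t)\|_\rho\le\Gamma_t+2G$. With~\eqref{eq:Gamma} we obtain
\[
\sum_{t<T}\E\|\nabla f(\theta^t)\|_\rho
\le\frac{\Delta_0}{2\alpha\eta G}+5\tau G+C\alpha GT .
\]
Since $\Delta_0\ge G\rho$ and $\eta G\le\rho/(16\tau^2)$, the second term is at
most the first. Dividing by $T$ completes the proof.
\end{proof}

\subsection{Rate Under Tuned Parameters}

\begin{corollary}[Memory, bandwidth and rounds]\label{cor:rate}
Under Assumptions~\ref{ass:lip} and~\ref{ass:grad}\textup{(a)}, let
$0<\epsilon\le G$, $\tau=\lceil(2C_0G/\epsilon)^2\rceil$ and
$\tau\le s\le r\le d$. Algorithm~\ref{alg:main} can be run with at most $s$ numbers
of optimizer state and at most $2r$ numbers per message, so that a uniformly random
iterate $\theta$ satisfies $\E\|\nabla f(\theta)\|_\rho\le\epsilon$ after
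\[
T=\cO\Biggl(
\underbrace{\frac dr\cdot\frac{\Delta_0G^2}{\rho\epsilon^3}}_{\text{dense-momentum rate}}
+\underbrace{\sqrt{\frac ds}\cdot\frac{\Delta_0G^5}{\rho\epsilon^6}}_{\text{memory term}}
\Biggr)
\]
rounds. The first term dominates whenever $s\ge(G/\epsilon)^6\,r^2/d$.
\end{corollary}

\begin{proof}
Take $k=\lfloor s/\tau\rfloor$, so that $k\tau\ge s/2$. Take the largest $\eta$
allowed by~\eqref{eq:params} for the state size $k\tau$. Both terms in
Theorem~\ref{thm:main} are at most $\epsilon/2$ once
\[
T\ge\frac{32\Delta_0}{\rho\epsilon}
\max\Bigl\{\frac dr\,\tau,\ \sqrt{\frac{2d}s}\,\tau^{5/2}\Bigr\}.\qedhere
\]
\end{proof}

The output index can be drawn in advance, so no second copy of the model is needed.
The corollary is also informative without any bandwidth limit. For $r=d$ and fixed
accuracy, the number of rounds is $\cO(\sqrt{d/s})$. This interpolates between the
$\sqrt d$ of randomized smoothing and the dimension-free behavior of dense
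momentum.

\subsection{Convergence of the Subspace Variant}

Let $n$ be a unit vector and $P$ a Haar matrix. Then $\beta=\|P^\top n\|^2$ has the
law of $(\zeta_1^2+\dots+\zeta_r^2)/\|\zeta\|^2$, and this ratio is independent of
$\|\zeta\|$. In this representation
$d\beta=\E[\zeta_1^2+\dots+\zeta_r^2\mid\beta]$. Also $\E\beta=\ud$ and
$\E\beta^2\le3\ud^2$. Jensen's and H\"older's inequalities give, respectively,
\begin{equation}\label{eq:haar}
\E\,e^{d\beta/4}\le2^{r/2},\qquad \E\sqrt\beta\ge\sqrt{\ud/3}.
\end{equation}

An elementary example shows why the queries of Algorithm~\ref{alg:sub} are
perturbed. Without the perturbation, even exact minimization over each subspace can
stall for exponentially many epochs.

\begin{proposition}[Stalling]\label{prop:stall}
Let $f(\theta)=\max\{-1,(\theta_1+\|\theta_{2:d}\|)/\sqrt2\}$, $\rho<1$ and
$r\le d/7$. Then $f$ is $1$-Lipschitz and $\|\nabla f(0)\|_\rho\ge1/\sqrt2$. Yet,
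with probability at least $1-e^{-d/14}$, the origin is the unique minimizer of $f$
on the range of $P$.
\end{proposition}

\begin{proof}
Every subgradient within distance $\rho$ of the origin has first coordinate
$1/\sqrt2$. Take $n$ to be the first basis vector. If $\beta<1/2$, every nonzero
$\theta$ in the range of $P$ has $|\theta_1|<\|\theta_{2:d}\|$, so $f(\theta)>0$.
By~\eqref{eq:haar}, $\Pr(\beta\ge1/2)\le2^{r/2}e^{-d/8}\le e^{-d/14}$.
\end{proof}

\begin{theorem}[Convergence at every rank]\label{thm:subspace}
Suppose that Assumptions~\ref{ass:lip} and~\ref{ass:grad}\textup{(b)} hold, that
$d\ge2$ and that $1\le r\le d$. Put $V^2=G^2+\sigma_L^2/N$ and
\[
\sigma=\frac\rho{3\sqrt d},\qquad
D=\frac{\sigma\sqrt r}{\tau^{3/2}},\qquad
\eta=\frac D{2V\sqrt{\ud\tau}}.
\]
Then, for all $T,\tau\ge1$, Algorithm~\ref{alg:sub} satisfies
\[
\frac1T\sum_{t<T}\E\|\nabla f(\theta^t)\|_\rho
\le\frac{6\sqrt\tau\,\Delta_0}{\ud\rho T}+\frac{6V}{\sqrt\tau}+4Ge^{-d/2}.
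\]
In particular, accuracy $\epsilon\in[12Ge^{-d/2},G]$ is reached in
$T\tau=\cO\bigl(\frac dr\Delta_0V^3\rho^{-1}\epsilon^{-4}\bigr)$ rounds.
\end{theorem}

\begin{proof}
Fix an epoch and condition on its starting point $\theta=\theta^t$.

\textbf{Step 1: A query reveals little about the subspace.}
Given $P$, $u_j$ and the past, $y_j$ is Gaussian with covariance $\sigma^2I$, and
its mean is within $\tau D$ of $\theta$. Take as reference the law under which $P$
is Haar and $y_j\sim\cN(\theta,\sigma^2I)$ is independent of $P$. The divergence of
the law of $(P,y_j)$ from the reference is at most
$\tau^2D^2/(2\sigma^2)=r/(2\tau)$.

The matrix $\Sigma(y)=\E[g(y;\xi)g(y;\xi)^\top]$ has trace at most $V^2$.
Diagonalizing it and using convexity and~\eqref{eq:haar}, we find that
$\exp(d\tr(P^\top\Sigma(y_j)P)/(4V^2))$ has mean at most $2^{r/2}$ under the
reference law. Hence~\eqref{eq:dv} gives $\E\|a_j\|^2\le4\ud V^2$.

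\textbf{Step 2: Descent.}
The uniform variables $u_j$ give
\[
\E[f_\sigma(\theta^t)-f_\sigma(\theta^{t+1})]=\sum_j\E\inner{a_j}{v_j}.
\]
For any $\|v^\star\|\le D$ we have
$\|v_{j+1}-v^\star\|^2\le\|v_j+\eta a_j-v^\star\|^2$. Expanding and telescoping, as
in~\cite{o2nc}, gives on every path
\[
\sum_j\inner{a_j}{v^\star-v_j}\le\frac{D^2}{2\eta}+\frac\eta2\sum_j\|a_j\|^2 .
\]
The right-hand side has mean at most $2DV\sqrt{\ud\tau}$.

\textbf{Step 3: The comparator.}
If $\|\nabla f(\theta)\|_\rho=0$, take $v^\star=0$, which
satisfies~\eqref{eq:comp} below. Otherwise let $n$ be the unit vector along the
minimum-norm element of $\partial_\rho f(\theta)$, and take
$v^\star=DP^\top n/\sqrt\beta$. By rotation invariance,
\[
Pv^\star/D=\sqrt\beta\,n+\sqrt{1-\beta}\,U,
\]
where $U$ is uniform on the unit sphere of $n^\perp$ and independent of $\beta$.

If $\|\zeta_j\|\le2\sqrt d$, then $\|y_j-\theta\|\le\rho$, and so
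$\inner{\nabla f(y_j)}n\ge\|\nabla f(\theta)\|_\rho$. This event is independent of
$P$. Under the reference law, $\sqrt{1-\beta}\inner{\nabla f(y_j)}U$ satisfies the
hypothesis of~\eqref{eq:transport} with $w=G/\sqrt{d-1}$. Its true mean is
therefore at most $G\sqrt{2\ud/\tau}$ in absolute value. Together
with~\eqref{eq:haar}, this gives
\begin{equation}\label{eq:comp}
\E\inner{a_j}{v^\star}\ge D\sqrt{\ud}
\Bigl(\frac{\|\nabla f(\theta)\|_\rho}{\sqrt3}-2Ge^{-d/2}-G\sqrt{\frac2\tau}\Bigr).
\end{equation}

\textbf{Step 4: Telescoping.}
Since $\tau D\sqrt{\ud}=\ud\rho/(3\sqrt\tau)$, Steps 2 and 3 give
\[
\E[f_\sigma(\theta^t)-f_\sigma(\theta^{t+1})]
\ge\frac{\ud\rho}{3\sqrt\tau}
\Bigl(\frac{\E\|\nabla f(\theta^t)\|_\rho}{\sqrt3}
-2Ge^{-d/2}-\frac{(2+\sqrt2)V}{\sqrt\tau}\Bigr).
\]
Sum over $t$ and use $f_\sigma(\init)-f_*\le\Delta_0$. For the last claim, take
$\tau=\lceil(18V/\epsilon)^2\rceil$ and
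$T=\lceil18\sqrt\tau\Delta_0/(\ud\rho\epsilon)\rceil$.
\end{proof}

\section{Conclusion}

Low-rank momentum can replace dense momentum on Lipschitz nonconvex losses. With
$\cO(r)$ state and messages, the number of rounds depends on the dimension only
through $d/r$. It is within a factor $G/\epsilon$ of the dense rate at every rank.
It matches the dense rate when
$(G/\epsilon)^2\lesssim r\le d\,(\epsilon/G)^6$.

These results are theoretical, and we have not tested the algorithms numerically.
We do not know whether the factor $\sqrt{d/s}$ is necessary, and the power of
$\epsilon$ in the memory term is probably not the best possible. It also remains
open whether $\cO(r)$ state can reach the $\epsilon^{-3}$ rate at a fixed ratio
$r/d$, and whether unsynchronized local steps help in this setting.

\end{document}
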